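# How Many Voters Does It Take to Detect a Non-Tops-only Rule?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A preference domain is tops-only if every unanimous and strategy-proof social choice function (rule) on it depends on the voters' peaks alone. For strict preferences over a finite set, we determine how many voters are needed to test this property. Chatterji and Zeng (2023) classify unidimensional domains by means of two-voter rules. We show that two voters decide the tops-only property on every path-connected domain. Such a domain is tops-only exactly when it consists of single-peaked trees attached to a dictatorial core, possibly a single alternative. The two-voter test fails once adjacency is replaced by weak adjacency. We construct a weakly path-connected, diverse and leaf symmetric domain on which every two-voter strategy-proof rule is tops-only, while an anonymous three-voter strategy-proof rule is not. No minimally rich domain needs more than three voters, because on such a domain a strategy-proof social choice function is determined by the profiles that contain at most two distinct preferences. Without minimal richness, $p$ voters suffice when $p$ alternatives occur as peaks, and for every $p\ge 2$ some domain needs exactly $p$.

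*Keywords:* strategy-proofness; tops-only domains; path-connectedness; ramification.

*JEL Classification:* D71.

## 1 Introduction

On many preference domains, strategy-proofness forces a unanimous social choice function, or *rule*, to ignore everything except the voters' peaks. Such a domain is called *tops-only*. A designer who works on a tops-only domain loses nothing by asking each voter to name one alternative. For the theorist, proving the tops-only property is often the first step towards describing all strategy-proof rules.

The property concerns societies of every size, so it is natural to ask whether a small society can decide it. For dictatorship the answer is known. A minimally rich domain is dictatorial as soon as all of its two-voter strategy-proof rules are dictatorships (Aswal, Chatterji and Sen, 2003). For the tops-only property we know of no corresponding result. Chatterji and Sen (2011) give sufficient conditions, and they treat two voters separately from the general case.

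### 1.1 Two-voter tests

Chatterji and Zeng (2023) use two-voter rules as a method of classification. They study *unidimensional* domains, which satisfy path-connectedness, diversity and leaf symmetry. They prove that a non-dictatorial, tops-only, unidimensional domain is single-peaked or hybrid on a line. The non-tops-only rules with which they exclude other domains already exist for two voters. Their path-connectedness rests on a demanding notion of adjacency, and they observe that the weak adjacency of Aswal et al. (2003) is too permissive for their arguments.

We ask how far the two-voter method reaches. Define the *detection number* $\nu(\mathbb D)$ of a domain $\mathbb D$ as the least $n\ge2$ for which some $n$-voter strategy-proof rule on $\mathbb D$ is not tops-only. Put $\nu(\mathbb D)=\infty$ if $\mathbb D$ is tops-only. Two voters are a valid test on a class of domains precisely when no domain in the class has a finite detection number above 2.

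### 1.2 An outline of the results

Throughout, preferences are strict and the set of alternatives is finite. The following bounds are exact.

| Class of domains | Largest finite detection number |
|---|---|
| path-connected | $2$ |
| weakly path-connected, diverse and leaf symmetric | $3$ |
| minimally rich | $3$ |
| exactly $p\ge2$ alternatives occur as peaks | $p$ |

The bound of three voters comes from a rigidity property. On any minimally rich domain, two strategy-proof social choice functions coincide if they coincide whenever the voters form at most two like-minded blocs (Theorem 1). A voter who makes use of non-peak information can therefore do so against two blocs.

The third voter is indispensable. Theorem 2 gives a domain on seven alternatives with detection number 3. It meets the three requirements of unidimensionality once adjacency is read as weak adjacency.

Under path-connectedness two voters are enough, and neither diversity nor leaf symmetry is needed. Theorem 3 proves this and gives a necessary and sufficient condition for a path-connected domain to be tops-only. Theorem 4 shows that no constant bound survives without minimal richness.

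Section 2 sets up the model and Section 3 defines the domains and rules that we use. Section 4 states the results, and Section 5 relates them to earlier work. The proofs follow in the Appendix.

## 2 Preliminaries

The set $A$ of alternatives is finite and nonempty. A *preference* $R$ is a linear order on $A$, and $a\,R\,b$ means that $a$ is ranked strictly above $b$. We list preferences from best to worst, as in $(a\,b\cdots)$. The *peak* of $R$ is $r_1(R)$, and $\max^R(B)$ is the best element of $B\subseteq A$ under $R$.

A *domain* $\mathbb D$ is a nonempty set of preferences. We write $\mathbb D^a$ for its members with peak $a$, and $\mathbb D|_B$ for the set of restrictions of its members to $B$. The domain is *minimally rich* if $\mathbb D^a\neq\emptyset$ for all $a\in A$.

### 2.1 Social choice functions

A *social choice function* (SCF) is a map $f:\mathbb D^n\to A$. It is a *rule* if it selects $a$ whenever all voters have peak $a$. The *option set* of voter $i$ against $P_{-i}$ is
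$$O_i(P_{-i})=\{f(R,P_{-i}):R\in\mathbb D\}.$$
The SCF is *strategy-proof* if $f(P)=\max^{P_i}(O_i(P_{-i}))$ for all $i$ and $P$. It is *tops-only* if $f(P)$ depends only on $r_1(P_1),\dots,r_1(P_n)$. It is *anonymous* if permuting the voters never changes the outcome, and a *dictatorship* if it always selects the peak of one fixed voter.

A domain is *$n$-tops-only* if all of its $n$-voter strategy-proof rules are tops-only. It is *tops-only* if this holds for every $n\ge2$. One can always add a voter whose report is ignored, so $\mathbb D$ is $n$-tops-only exactly when $n<\nu(\mathbb D)$. A domain is *dictatorial* if every strategy-proof rule on it is a dictatorship. In particular, the domain on a single alternative is dictatorial.

Given a partition of the voters into $k$ blocs, we *merge* the blocs by requiring all members of a bloc to report the same preference. This turns $f$ into a $k$-voter SCF.

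### 2.2 Graphs and richness

We use the terminology of Chatterji and Zeng (2023). Alternatives $a$ and $b$ are *weakly adjacent* if $\mathbb D$ contains preferences $(a\,b\cdots)$ and $(b\,a\cdots)$. They are *adjacent* if these two preferences can be chosen to agree from the third position onwards. In that case we fix such a pair and denote it by $R^{ab},R^{ba}$.

The *adjacency graph* $G$ has vertex set $A$ and joins adjacent alternatives. The domain is *path-connected* if $G$ is connected. It is *weakly path-connected* if the corresponding graph of weak adjacency is connected. Each condition implies minimal richness.

The domain is *diverse* if it contains a preference and its reversal. It is *leaf symmetric* if the following holds for each leaf $a$ of $G$: if at least two alternatives are ranked second in $\mathbb D^a$, then $a$ is weakly adjacent to some alternative other than its neighbor in $G$.

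## 3 Preference Domains and Rules

### 3.1 Tree-hybrid preferences

Fix a nonempty *core* $Z\subseteq A$. Fix also a *parent map* $\sigma:A\setminus Z\to A$ whose iterates lead every alternative into $Z$. Each element of $Z$ is then the root of a tree. For $a\in A$, let $\rho(a)\in Z$ be the root of its tree, and let $L(a)=\{a,\sigma(a),\dots,\rho(a)\}$ be the path from $a$ to that root.

**Definition 1.** A preference $R$ with peak $a$ is *$(Z,\sigma)$-hybrid* if

1. $\max^R(Z)=\rho(a)$, and
2. for every $y\notin Z$, we have $y\,R\,\sigma(y)$ if and only if $y\in L(a)$.

When $|Z|=1$, this is single-peakedness on a tree (Demange, 1982). When $|Z|\geq 2$ and at most two of the trees have an edge, it is the hybridness of Chatterji and Zeng (2023) with free zone $Z$.

### 3.2 The layered domain

Take seven alternatives in three *layers*:
$$\{u_0,v_0,x_0\},\qquad\{u_1,x_1\},\qquad\{v_2,x_2\}.$$
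Layer 0 is the *base*. One may think of three projects $u,v,x$. An alternative $c_k$ with $k\ne0$ is project $c$ together with an optional feature $k$, and each feature is compatible with only two projects.

**Definition 2.** The *layered domain* $\mathbb D_*$ consists of all preferences $R$ with the following properties.

- **(L1)** Within the base, $x_0$ is ranked first or last.
- **(L2)** If $c_k,c'_k$ belong to the same layer, then $c_k\,R\,c'_k$ if and only if $c_0\,R\,c'_0$.
- **(L3)** For $k\in\{1,2\}$ and $c_k$ in layer $k$, we have $c_k\,R\,c_0$ if and only if the peak of $R$ lies in layer $k$.
- **(L4)** If the peak is $c_k$, then $c_0$ is the best alternative in the base.

The definition is invariant under the *mirror symmetry* that exchanges $u$ with $v$ and layer 1 with layer 2. The preferences with peak $t$ are exactly the linear extensions of a partial order $\succ_t$. Table 1 lists chains that generate four of these orders. The other three are mirror images.

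| Peak $t$ | Chains generating $\succ_t$ |
|---|---|
| $u_0$ | $u_0\,v_0\,x_0\,x_1$; $\quad u_0\,u_1\,x_1$; $\quad v_0\,v_2\,x_2$; $\quad x_0\,x_2$ |
| $u_1$ | $u_1\,u_0\,v_0\,x_0\,x_2$; $\quad u_1\,x_1\,x_0$; $\quad v_0\,v_2\,x_2$ |
| $x_0$ | $x_0\,x_1\,u_1$; $\quad x_0\,u_0\,u_1$; $\quad x_0\,x_2\,v_2$; $\quad x_0\,v_0\,v_2$ |
| $x_1$ | $x_1\,u_1\,u_0$; $\quad x_1\,x_0\,u_0$; $\quad x_0\,x_2\,v_2$; $\quad x_0\,v_0\,v_2$ |

*Table 1: The layered domain. Each chain is written from best to worst.*

With three voters, (L1) guarantees a Condorcet winner in the base. It is $x_0$ if at least two voters rank $x_0$ first in the base. Otherwise it is the majority choice between $u_0$ and $v_0$.

**Definition 3.** The *layered majority rule* for three voters first finds the Condorcet winner $c_0$ in the base. It selects $c_k$ if all three peaks lie in layer $k\in\{1,2\}$, and $c_0$ otherwise.

The rule is well defined. If all peaks lie in layer $k\neq0$, then two voters share a peak $c_k$, and (L4) makes $c_0$ the Condorcet winner.

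### 3.3 The chain domains

Fix $k\ge1$ and take the $3k$ alternatives
$$c_1,\dots,c_k,\qquad d_1,\dots,d_{k-1},\qquad w_1,\dots,w_{k-1},\qquad u,\ v.$$
For $l=1,\dots,k+1$, define
$$C_l=\big(\,c_l\,d_l\ \big|\ c_{l+1}\cdots c_k\ \big|\ w_1c_1\cdots w_{l-2}c_{l-2}\ \big|\ w_l\cdots w_{k-1}\,u\,v\ \big|\ w_{l-1}\,d_{l-1}\,c_{l-1}\ \big|\ \text{remaining }d\text{'s}\,\big).$$
The bars only aid reading. Empty ranges and symbols that name no alternative are dropped, and the remaining $d$'s are listed by increasing index. Let $C_1'$ be $C_1$ with $u$ and $v$ exchanged.

**Definition 4.** The *chain domain* is $\mathbb C_k=\{C_1',C_1,C_2,\dots,C_{k+1}\}$.

The peak of $C_l$ is $c_l$ for $l\le k$. The peak of $C_{k+1}$ is $w_1$, or $u$ when $k=1$. Thus there are $k+1$ peaks, and only $C_1$ and $C_1'$ share one.

**Example 1.** For $k=3$, the domain consists of $C'_1$ and
$$\begin{aligned}
C_1&=(c_1\,d_1\,c_2\,c_3\,w_1\,w_2\,u\,v\,d_2),& C_2&=(c_2\,d_2\,c_3\,w_2\,u\,v\,w_1\,d_1\,c_1),\\
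C_3&=(c_3\,w_1\,c_1\,u\,v\,w_2\,d_2\,c_2\,d_1),& C_4&=(w_1\,c_1\,w_2\,c_2\,u\,v\,c_3\,d_1\,d_2).
\end{aligned}$$

**Definition 5.** The *chair rule* on $\mathbb C_k$ has voters $0,1,\dots,k$, of whom voter 0 is the chair. It is given by
$$f(P)=\begin{cases}
\max^{P_l}(\{c_l,d_l\})&\text{if }r_1(P_0)=c_l\text{ with }l<k,\\
c_k&\text{if }r_1(P_0)=c_k,\\
w_j&\text{if }P_0=C_{k+1}\text{ and }j\text{ is the least index in }\{1,\dots,k-1\}\text{ with }P_j\ne C_{j+1},\\
\max^{P_k}(\{u,v\})&\text{if }P_0=C_{k+1}\text{ and there is no such index.}
\end{cases}$$

## 4 Results

### 4.1 Minimally rich domains: three voters suffice

**Theorem 1.** *Let $\mathbb D$ be minimally rich, and fix a preference $Q^a\in\mathbb D^a$ for each $a\in A$.*

*(i) If two strategy-proof SCFs $g,h:\mathbb D^n\to A$ agree on $\{Q^a,Q^b\}^n$ for all $a,b\in A$, then $g=h$.*

*(ii) The domain $\mathbb D$ is tops-only if and only if it is 3-tops-only. Equivalently, $\nu(\mathbb D)\in\{2,3,\infty\}$.*

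Appendix B proves the theorem. Statement (i) does not assume unanimity.

**Remark 1.** The proof of (ii) applies to any two preferences $R,R'$ in a minimally rich domain. If a voter's switch from $R$ to $R'$ can change the outcome of a strategy-proof rule, then it can do so after the other voters are merged into at most two blocs. Hence, for any $k$, three voters also decide whether all strategy-proof rules depend only on each voter's ranking of her top $k$ alternatives.

**Remark 2.** The invariance axiom of Chatterji and Zeng (2023) tests the symmetry of a two-voter rule at a pair of profiles. Statement (i) gives a test for any number of voters on any minimally rich domain. A strategy-proof SCF is anonymous if and only if its outcome, when a coalition $S$ reports $Q^a$ and the others report $Q^b$, depends only on $a$, $b$ and $|S|$. To see this, compare the SCF with its composition with a permutation of the voters.

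### 4.2 Two voters do not suffice

**Theorem 2.** *The layered domain $\mathbb D_*$ is weakly path-connected, diverse and leaf symmetric. Every two-voter strategy-proof rule on $\mathbb D_*$ is tops-only. The layered majority rule is an anonymous, strategy-proof, three-voter rule on $\mathbb D_*$ that is not tops-only. Hence $\nu(\mathbb D_*)=3$.*

The proof is in Appendix C. Informally, non-peak information can matter on $\mathbb D_*$ only when a voter who favors project $x$ decides between projects $u$ and $v$. With three voters this happens when she breaks a tie between the other two. With two voters, the extra layers ensure that a voter who can impose $u$ or $v$ on an opponent can also impose $x$, which she prefers.

### 4.3 Path-connected domains: two voters suffice

**Theorem 3.** *For a path-connected domain $\mathbb D$, the following statements are equivalent:*

*(a) $\mathbb D$ is tops-only;*

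*(b) $\mathbb D$ is 2-tops-only;*

*(c) there are a core $Z$ and a parent map $\sigma$ such that every preference in $\mathbb D$ is $(Z,\sigma)$-hybrid and $\mathbb D|_Z$ is dictatorial.*

Appendix D gives the proof. The core in (c) may be a single alternative, or all of $A$.

**Remark 3.** Corollary 2 of Chatterji and Zeng (2023) shows that single-peakedness or hybridness is necessary for a non-dictatorial unidimensional domain to be tops-only. Theorem 3 removes diversity and leaf symmetry and gives a condition that is also sufficient. It reduces the tops-only question to the question of whether the core is dictatorial. When the induced domain on the core is leaf symmetric, their Auxiliary Proposition answers the latter question.

**Example 2.** Let $Z=\{a,b,c\}$, attach one child to each element of $Z$, and take all $(Z,\sigma)$-hybrid preferences. This domain is path-connected, and its restriction to $Z$ contains all six orders. By the Gibbard–Satterthwaite Theorem (Gibbard, 1973; Satterthwaite, 1975) and Theorem 3, it is tops-only. It is not diverse: given any two preferences, some child is the peak of neither, and both rank that child below its parent.

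### 4.4 Domains that are not minimally rich

**Theorem 4.** *Let $p\ge2$.*

*(i) If exactly $p$ alternatives occur as peaks in $\mathbb D$, then $\mathbb D$ is tops-only if and only if it is $p$-tops-only.*

*(ii) The chain domain $\mathbb C_{p-1}$ has $p$ peaks, $p+1$ preferences and $3(p-1)$ alternatives, and $\nu(\mathbb C_{p-1})=p$.*

The proof is in Appendix E. In the worst case, then, the number of voters needed grows linearly with the number of alternatives.

**Remark 4.** Minimal richness cannot be dropped from Theorem 1(i) either. Fix the report of voter $k$ in the chair rule, first at $C_1$ and then at $C_1'$. The two resulting strategy-proof SCFs differ at exactly one profile, and that profile contains $k$ distinct preferences.

## 5 Literature Review and Final Remarks

### 5.1 A review of the literature

Reductions to two voters go back to Kalai and Muller (1977). For dictatorship on minimally rich domains the reduction is due to Aswal et al. (2003). Chatterji and Zeng (2023) use a version for tops-only rules on semi-hybrid domains. Theorems 1 and 2 show that the counterpart for the tops-only property holds on minimally rich domains with three voters, and fails with two.

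A second group of papers gives sufficient conditions for the tops-only property. Weymark (2008) develops a general proof strategy based on option sets. Chatterji and Sen (2011) give conditions for two voters and for arbitrarily many, and Zeng (2011) widens the two-voter condition. Chatterji and Zeng (2018) treat random rules.

The closest work is Chatterji and Zeng (2023), which obtains necessary conditions on unidimensional domains. Its working paper version (Chatterji and Zeng, 2020) has a converse within that class under an additional condition on the free zone. Hybrid preferences originate in Reffgen (2015), Achuthankutty and Roy (2020) and Chatterji et al. (2022). The last of these describes all strategy-proof rules on minimally rich, diverse, no-restoration domains.

Several of our tools are borrowed. Option sets and the merging of voters are standard (Barberà and Peleg, 1990; Sen, 2001). The proof of Theorem 3 uses a lemma on paths from Chatterji and Zeng (2023), and the almost dictatorial rule of Aswal et al. (2003). The layered domain adapts an idea from Nehring and Puppe (2007): excluding certain combinations of issues ties together the coalitions that decide them.

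### 5.2 Final remarks

The two-voter test for the tops-only property is valid on all path-connected domains. It fails under weak path-connectedness, and one more voter repairs it on every minimally rich domain. We leave two questions open. The chain domains contain many alternatives that are never peaks, and we do not know whether a finite detection number is bounded by a function of the number of such alternatives. Also, our proof of Theorem 1 uses the fact that outcomes are deterministic, and we do not know whether a fixed number of voters suffices for random rules.

## References

Achuthankutty, G. and S. Roy (2020): "Strategy-proof rules on partially single-peaked domains," working paper, Indian Statistical Institute.

Aswal, N., S. Chatterji and A. Sen (2003): "Dictatorial domains," *Economic Theory*, 22, 45–62.

Barberà, S. and B. Peleg (1990): "Strategy-proof voting schemes with continuous preferences," *Social Choice and Welfare*, 7, 31–38.

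Chatterji, S., S. Roy, S. Sadhukhan, A. Sen and H. Zeng (2022): "Probabilistic fixed ballot rules and hybrid domains," *Journal of Mathematical Economics*, 100, 102656.

Chatterji, S. and A. Sen (2011): "Tops-only domains," *Economic Theory*, 46, 255–282.

Chatterji, S. and H. Zeng (2018): "On random social choice functions with the tops-only property," *Games and Economic Behavior*, 109, 413–435.

Chatterji, S. and H. Zeng (2020): "A taxonomy of non-dictatorial domains," working paper, Singapore Management University.

Chatterji, S. and H. Zeng (2023): "A taxonomy of non-dictatorial unidimensional domains," *Games and Economic Behavior*, 137, 228–269; arXiv:2201.00496. We follow the numbering of the arXiv version.

Demange, G. (1982): "Single-peaked orders on a tree," *Mathematical Social Sciences*, 3, 389–396.

Gibbard, A. (1973): "Manipulation of voting schemes: A general result," *Econometrica*, 41, 587–601.

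Kalai, E. and E. Muller (1977): "Characterization of domains admitting nondictatorial social welfare functions and nonmanipulable voting procedures," *Journal of Economic Theory*, 16, 457–469.

Nehring, K. and C. Puppe (2007): "The structure of strategy-proof social choice, Part I: General characterization and possibility results on median spaces," *Journal of Economic Theory*, 135, 269–305.

Reffgen, A. (2015): "Strategy-proof social choice on multiple and multi-dimensional single-peaked domains," *Journal of Economic Theory*, 157, 349–383.

Satterthwaite, M. A. (1975): "Strategy-proofness and Arrow's conditions: Existence and correspondence theorems for voting procedures and social welfare functions," *Journal of Economic Theory*, 10, 187–217.

Sen, A. (2001): "Another direct proof of the Gibbard–Satterthwaite Theorem," *Economics Letters*, 70, 381–385.

Weymark, J. (2008): "Strategy-proofness and the tops-only property," *Journal of Public Economic Theory*, 10, 7–26.

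Zeng, H. (2011): "A sufficient condition for the tops-only property of strategy-proof social choice functions in the case of two voters," master's thesis, Singapore Management University.

# Appendix

## A Standard Facts

When a voter changes her report in a strategy-proof SCF, the outcome weakly falls in her old preference and weakly rises in her new one. In a two-voter rule, each voter can obtain the other's peak by copying the other's report. We use both observations freely. The next lemma is also standard; part (iv) goes back to Sen (2001).

**Lemma 1.** *Let $f:\mathbb D^n\to A$ be strategy-proof.*

*(i) Suppose two preferences differ only by a swap of consecutively ranked alternatives $a,b$. A voter's switch between them either leaves the outcome unchanged or turns one of $a,b$ into the other.*

*(ii) If $f(P)=a$ and some voters switch to preferences with peak $a$, the outcome remains $a$.*

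*(iii) Merging blocs yields a strategy-proof SCF, which is a rule if $f$ is.*

*(iv) If $f$ is a two-voter rule and $a,b$ are weakly adjacent, then $f$ is constant on $\mathbb D^a\times\mathbb D^b$, with value $a$ or $b$. We denote this value by $f(a,b)$.*

*Proof.* A voter's option set does not depend on her own report. This gives (i), and it gives (ii) when the voters switch one at a time.

For (iii), let the members of a bloc switch from $R$ to $R'$ one at a time. Each step weakly lowers the outcome under $R$. Unanimity is clearly inherited.

For (iv), take $R=(a\,b\cdots)$ and $R'=(b\,a\cdots)$ in $\mathbb D$. For all $Q\in\mathbb D^b$ we have $f(R,Q)\in\{a,b\}$, since voter 1 can obtain $b$. Suppose $f(R,R')=a$. By (ii), $f(R,Q)\neq b$ for all $Q\in\mathbb D^b$, so $f(R,Q)=a$. By (ii) again, $f=a$ on $\mathbb D^a\times\mathbb D^b$. The case $f(R,R')=b$ is symmetric. ∎

## B Proof of Theorem 1

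**Proof of statement (i).** Suppose $g\ne h$. Call $P$ a *disagreement* if $g(P)\ne h(P)$, and call $g(P)$ and $h(P)$ its two *outcomes*.

**Claim 1.** *Let $P$ be a disagreement with outcomes $a$ and $b$, and let $a\,P_i\,b$. Then $(Q^a,P_{-i})$ is a disagreement, and $a$ is one of its outcomes.*

Say $g(P)=a$ and $h(P)=b$. By Lemma 1(ii), $g(Q^a,P_{-i})=a$. By strategy-proofness of $h$, the alternative $h(Q^a,P_{-i})$ is ranked weakly below $b$ by $P_i$, so it differs from $a$. This proves the claim.

We call this move *adoption of $a$ by voter $i$*. At any disagreement, each voter can adopt whichever outcome she prefers.

Call a profile *canonical* if all its preferences belong to $\{Q^a:a\in A\}$. Letting each voter adopt once produces a canonical disagreement. Choose a canonical disagreement with as few distinct preferences as possible, say $k$. By hypothesis, $k\ge3$.

Merge the $k$ blocs of voters who share a preference, and denote the resulting strategy-proof SCFs again by $g$ and $h$. They have a canonical disagreement. By the minimality of $k$,

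$$\text{no canonical disagreement has two voters with the same preference.}\tag{1}$$

From now on, only voters 1 and 2 change their reports. In particular, $P_3$ stays fixed. Say that a canonical disagreement is *anchored at $a$* if $a$ is one of its outcomes and voter 1 or voter 2 reports $Q^a$. One adoption by voter 1 produces an anchored disagreement.

**Claim 2.** *If some disagreement is anchored at $a$, then some disagreement is anchored at an alternative $b$ with $b\,P_3\,a$.*

Write $\{i,j\}=\{1,2\}$, where voter $i$ reports $Q^a$, and let $b$ be the other outcome. If a voter other than $i$ preferred $a$ to $b$, she could adopt $a$, contrary to (1). Hence both voter $j$ and voter 3 prefer $b$ to $a$. When voter $j$ adopts $b$, we obtain a disagreement anchored at $b$. This proves the claim.

Repeating Claim 2 gives an infinite sequence of alternatives that is strictly increasing under $P_3$. This is impossible because $A$ is finite. ∎

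**Proof of statement (ii).** Let $f$ be a strategy-proof rule that is not tops-only. Changing one report at a time, we find a voter $i$ and preferences $R,R'$ with the same peak such that $g=f(R,\cdot)$ and $h=f(R',\cdot)$ differ. Both are strategy-proof SCFs of the remaining voters.

By statement (i), $g$ and $h$ differ at a profile in which those voters form at most two blocs. Merge these blocs and keep voter $i$ apart. The result is a strategy-proof rule with two or three voters that is not tops-only. Hence $\nu(\mathbb D)\le3$. ∎

## C Proof of Theorem 2

Put $U=\{u_0,u_1\}$, $V=\{v_0,v_2\}$ and $X=\{x_0,x_1,x_2\}$.

**Lemma 2.** *The domain $\mathbb D_*$ is weakly path-connected, diverse and leaf symmetric.*

*Proof.* An alternative is ranked second in some preference with peak $t$ exactly when $t$ is the only alternative above it in $\succ_t$. By Table 1, the graph of weak adjacency is the cycle
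$$u_0-u_1-x_1-x_0-x_2-v_2-v_0-u_0 .$$
It is connected. Every alternative has two weak neighbors, so leaf symmetry holds. Finally,
$$\hat R=(u_1\,u_0\,v_0\,v_2\,x_1\,x_0\,x_2)$$
and its reversal both satisfy (L1)–(L4). ∎

**Lemma 3.** *The layered majority rule is an anonymous and strategy-proof rule, and it is not tops-only.*

*Proof.* Anonymity is immediate, and unanimity follows from (L4).

Suppose voter $i$ obtains $c_k$ by reporting truthfully and $c'_l$ by deviating. She does not prefer $c_0'$ to $c_0$. Otherwise the majority for $c_0$ over $c_0'$ would consist of the other two voters, and it would survive her deviation. There are three cases.

- If $k=l$, she does not gain, by (L2).
- If $k=0\ne l$, the other two peaks lie in layer $l$ and hers does not. By (L3), she ranks $c'_l$ below $c'_0$, hence below $c_0$.
- If $k\neq0$ and $l\ne k$, all three peaks lie in layer $k$, so $l=0$. By (L3), she ranks $c_k$ above $c_0$, hence above $c'_0$.

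The rule is therefore strategy-proof.

When the peaks are $u_0$, $v_0$ and $x_0$, the outcome is the third voter's favorite in $\{u_0,v_0\}$. Both rankings of this pair occur with peak $x_0$, so the rule is not tops-only. ∎

For distinct $a,t$, define
$$I(a,t)=\{b\notin\{a,t\}:b\succ_a t\}.$$
These are the alternatives other than $a$ that every preference with peak $a$ ranks above $t$.

**Lemma 4.** *If $b\in I(a,t)\setminus I(t,a)$, then $t\in X$, and one of $a,b$ lies in $U$ and the other in $V$.*

*Proof.* Both sets are empty when $a$ and $t$ are weakly adjacent. The other fourteen unordered pairs are the eight pairs below and their mirror images. The entries are read from Table 1.

| $(s,s')$ | $I(s,s')$ | $I(s',s)$ |
|---|---|---|
| $(u_1,v_2)$ | $u_0,v_0$ | $u_0,v_0$ |
| $(x_1,x_2)$ | $x_0$ | $x_0$ |
| $(u_1,v_0)$ | $u_0$ | $u_0$ |
| $(u_0,x_0)$ | $v_0$ | none |
| $(u_0,x_1)$ | $u_1,x_0,v_0$ | $u_1,x_0$ |
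| $(u_0,x_2)$ | $x_0,v_0,v_2$ | $x_0$ |
| $(u_1,x_0)$ | $u_0,x_1,v_0$ | $u_0,x_1$ |
| $(u_1,x_2)$ | $u_0,x_1,x_0,v_0,v_2$ | $u_0,x_1,x_0$ |

In every row, $I(s',s)\subseteq I(s,s')$. The inclusion is strict only when $s\in U$ and $s'\in X$, and the difference then lies in $V$. ∎

**Lemma 5.** *Every two-voter strategy-proof rule $f$ on $\mathbb D_*$ is tops-only.*

*Proof.* It suffices to show that $f$ depends on voter 1's preference only through its peak, since the voters can be exchanged.

Any two linear extensions of a partial order are joined by a sequence of linear extensions in which each step swaps two consecutive alternatives. So it suffices to rule out a *sensitive swap*. By this we mean two preferences $R,R'$ with a common peak $t$ that differ by one such swap, together with a preference $Q$ such that $f(R,Q)\ne f(R',Q)$.

Given a sensitive swap, put $a=f(R,Q)$ and $b=f(R',Q)$. Exchanging $R$ and $R'$ if necessary, assume $a\,Q\,b$. By Lemma 1(i), $a$ and $b$ are the swapped alternatives, so neither equals $t$.

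**Claim 1.** *We have $f(R',Q')=b$ for all $Q'\in\mathbb D_*^a$. Moreover $t\in X$, and one of $a,b$ lies in $U$ and the other in $V$.*

By Lemma 1(ii), $f(R,Q')=a$. By Lemma 1(i), $f(R',Q')\in\{a,b\}$. The value $a$ would let voter 2 manipulate at $(R',Q)$, so the value is $b$.

Voter 2 can obtain $t$ against $R'$. Hence every $Q'\in\mathbb D^a_*$ ranks $b$ above $t$, that is, $b\in I(a,t)$. On the other hand, $R$ has peak $t$ and ranks $a$ above $b$, so $b\notin I(t,a)$. Lemma 4 completes the proof of the claim.

**Claim 2.** *If $f(P_1,P_2)\in X$, then $f(P_1',P_2)\in X$ for every $P_1'$ with the same peak as $P_1$.*

Join $P_1$ to $P'_1$ by swaps that keep the peak. By Claim 1, no sensitive swap has an outcome in $X$. The outcome therefore never changes along the way. This proves the claim.

Now suppose a sensitive swap exists. By mirror symmetry, assume $a\in U$ and $b\in V$. Some preference with peak $a$ has the two elements of $U$ in its first two positions. By Claim 1, the option set $O_2(R')$ therefore contains $b$ and no element of $U$. The preference $\hat R$ of Lemma 2 ranks $U$ first and $V$ next, so
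$$f(R',\hat R)\in V.\tag{2}$$

Consider $R^*=(x_1\,x_0\,x_2\,v_0\,v_2\,u_1\,u_0)$, which belongs to $\mathbb D_*$. The peaks of $R^*$ and $\hat R$ are weakly adjacent, so Lemma 1(iv) gives $f(R^*,\hat R)\in\{x_1,u_1\}$. By (2), voter 1 can obtain an element of $V$ against $\hat R$, and $R^*$ ranks $V$ above $u_1$. Hence $f(R^*,\hat R)=x_1$.

Since $t\in X$, Table 1 provides a preference $R''$ with peak $t$ that has the three elements of $X$ in its first three positions. As $x_1\in O_1(\hat R)$, we have $f(R'',\hat R)\in X$. Claim 2 now gives $f(R',\hat R)\in X$, contradicting (2). ∎

Lemmas 2, 3 and 5 prove Theorem 2.

## D Proof of Theorem 3

We use two published results.

**Fact 1** (Chatterji and Zeng, 2023, Lemma 1). *Let $f$ be a two-voter strategy-proof rule on a path-connected domain, and let $(z_1,\dots,z_s)$ be a path in $G$. If $f(z_1,z_2)=z_1$, then $f=z_k$ on $\mathbb D^{z_k}\times\mathbb D^{z_l}$ whenever $k\le l$. The same holds with the roles of the two voters exchanged.*

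**Fact 2** (the ramification theorem of Aswal et al., 2003). *A minimally rich domain that is not dictatorial admits a non-dictatorial two-voter strategy-proof rule.*

Both sources assume $|A|\ge3$. For $|A|=2$, Fact 1 follows from Lemma 1(iv) and unanimity. Fact 2 is then witnessed by the rule that selects a fixed alternative unless both voters prefer the other.

Call $y$ a *pendant at $x$* if every preference with peak $y$ ranks $x$ second, and every other preference ranks $x$ above $y$. In a path-connected domain, such a $y$ is a leaf of $G$ with neighbor $x$. The domain $\mathbb D|_{A\setminus\{y\}}$ is then path-connected as well, because all other adjacencies persist.

**Lemma 6.** *Let $\mathbb D$ be path-connected, and let $y$ be a pendant at $x$. For each $n\ge2$, the domain $\mathbb D$ is $n$-tops-only if and only if $\mathbb D^-=\mathbb D|_{A\setminus\{y\}}$ is $n$-tops-only.*

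*Proof.* Put $\pi(y)=x$ and $\pi(a)=a$ for $a\ne y$. Write $R^-$ and $P^-$ for restrictions to $A\setminus\{y\}$. Note that $r_1(R^-)=\pi(r_1(R))$.

*Only if.* Let $g$ be an $n$-voter strategy-proof rule on $\mathbb D^-$. Define $f(P)=y$ if all peaks equal $y$, and $f(P)=g(P^-)$ otherwise. Then $f$ is a rule and $\pi(f(P))=g(P^-)$ for all $P$.

We check that $f$ is strategy-proof. If some voter other than $i$ has a peak different from $y$, then voter $i$ faces $g$ and cannot manipulate. Suppose all the other peaks equal $y$. If her own peak is $y$, she obtains it. If not, she obtains her best option under $g$. Those options include $x$, which she prefers to $y$.

By hypothesis, $f$ is tops-only, so $\pi\circ f$ depends only on the peaks. The preferences $R^{xy}$ and $R^{yx}$ have the same restriction, so $\pi\circ f$ does not change when a peak $y$ is replaced by $x$. Hence $g(P^-)$ depends only on the peaks of $P^-$.

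*If.* Let $f$ be an $n$-voter strategy-proof rule on $\mathbb D$. Call a coalition $S$ *winning* if $f$ selects $y$ when $S$ reports $R^{yx}$ and the other voters report $R^{xy}$. The empty coalition is not winning. By Lemma 1(ii), supersets of winning coalitions are winning. Let $S(P)$ be the set of voters with peak $y$ at $P$.

**Claim 1.** *$f(P)=y$ if and only if $S(P)$ is winning.*

Suppose $f(P)=y$. The outcome stays $y$ when the members of $S(P)$ switch to $R^{yx}$. Now switch the remaining voters to $R^{xy}$, one at a time. Each of them prefers $x$ to $y$, so her option set contains $y$ but not $x$, and the outcome stays $y$. Thus $S(P)$ is winning.

Conversely, let $S=S(P)$ be winning. If $S$ contains all voters, unanimity applies. Otherwise, merge $S$ and its complement into two voters. Every path in $G$ that starts at $y$ continues with $x$. By Fact 1, the outcome is therefore $y$ whenever $S$ reports $R^{yx}$ and the complement reports a common preference.

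Let $z$ be the outcome when $S$ reports $R^{yx}$ and the others report as in $P$. Switching the others to a common preference with peak $z$ preserves $z$, so $z=y$. Lemma 1(ii) gives $f(P)=y$. This proves the claim.

**Claim 2.** *If $O_i(P_{-i})$ contains $y$ and some other alternative, then it contains $x$.*

The voters other than $i$ with peak $y$ do not form a winning coalition. Otherwise Claim 1 would give $O_i(P_{-i})=\{y\}$. Hence $f(R^{xy},P_{-i})\ne y$. Since $y$ is an option and is ranked second in $R^{xy}$, this outcome is $x$. This proves the claim.

Claim 2 and the definition of a pendant give
$$\pi(f(P))=\max\nolimits^{P_i}\big(\pi(O_i(P_{-i}))\big)\qquad\text{for all }i\text{ and }P.$$
The right-hand side depends on $P_i$ only through $P_i^-$. So $g(P^-)=\pi(f(P))$ defines an SCF on $\mathbb D^-$, and the displayed equation says that $g$ is strategy-proof. Every alternative of $A\setminus\{y\}$ is in the range of $g$, so $g$ is a rule by Lemma 1(ii).

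By hypothesis, $g$ is tops-only. By Claim 1, $f(P)$ equals $y$ when $S(P)$ is winning and equals $g(P^-)$ otherwise. Hence $f$ is tops-only. ∎

**Lemma 7.** *A path-connected domain that is 2-tops-only and not dictatorial has a pendant.*

*Proof.* By Fact 2, there is a non-dictatorial two-voter strategy-proof rule $f$. It is tops-only, so we may write $f(a,b)$ for all peaks $a,b$.

**Claim 1.** *There is an edge $\{a,b\}$ of $G$ with $f(a,b)=f(b,a)=a$.*

Suppose not. By Lemma 1(iv), each edge is then owned by one voter, who obtains her peak at both profiles of that edge. If voter 1 owns $\{a,b\}$ and $\{b,c\}$ is another edge, then Fact 1 gives $f(b,c)=b$, so she owns $\{b,c\}$ too. The same holds for voter 2. As $G$ is connected, one voter owns every edge. Fact 1 makes her a dictator, which is a contradiction.

**Claim 2.** *There is a leaf $y$ of $G$, with neighbor $x$, such that $f(x,y)=f(y,x)=x$.*

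Take a longest path $(z_1,\dots,z_s)$ that begins with the vertices $a,b$ of Claim 1, in that order. Fact 1 gives $f(z_k,z_l)=f(z_l,z_k)=z_k$ for $k<l$. All neighbors of $z_s$ lie on the path. If $z_k$ were a neighbor with $k<s-1$, then Fact 1, applied to $(z_{s-1},z_s,z_k)$, would give $f(z_s,z_k)=z_s$. This is a contradiction. So we may take $y=z_s$ and $x=z_{s-1}$.

**Claim 3.** *Every preference with peak $y$ ranks $x$ second.*

Suppose $R=(y\,z\cdots)\in\mathbb D$ with $z\ne x$. Voter 1 can obtain $z$ against peak $z$, so $f(y,z)\in\{y,z\}$.

If $f(y,z)=y$, move voter 2's peak from $z$ to $x$ along a path in $G$ that avoids $y$. By Lemma 1(i) and the tops-only property, the outcome stays $y$ at every step. This contradicts $f(y,x)=x$.

If $f(y,z)=z$, switch voter 1 from $R^{yx}$ to $R^{xy}$. Lemma 1(i) gives $f(x,z)=z$. Against peak $x$, voter 2 with preference $R$ therefore receives $x$ but could obtain $z$. This contradicts strategy-proofness and proves the claim.

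Now consider the almost dictatorship of Aswal et al. (2003):
$$h(P_1,P_2)=\begin{cases}\max^{P_2}(\{x,y\})&\text{if }r_1(P_1)=y,\\ r_1(P_1)&\text{otherwise.}\end{cases}$$
By Claim 3, this is a strategy-proof rule, so it is tops-only. Hence any two preferences with the same peak rank $x$ and $y$ alike. For each edge $\{a,b\}$ that avoids $y$, the preferences $R^{ab}$ and $R^{ba}$ also rank $x$ and $y$ alike. The graph $G-y$ is connected and contains $x$, so every preference whose peak is not $y$ ranks $x$ above $y$. Thus $y$ is a pendant at $x$. ∎

**Proof of Theorem 3.** The implication (a) ⇒ (b) is trivial.

*(b) ⇒ (c).* We use induction on $|A|$. If $\mathbb D$ is dictatorial, take $Z=A$. This covers the case $|A|=1$.

Otherwise, Lemma 7 gives a pendant $y$ at some $x$. By Lemma 6, the path-connected domain $\mathbb D^-$ is 2-tops-only, so it satisfies (c) for some $(Z,\sigma)$. Extend $\sigma$ by $\sigma(y)=x$. Then $L(y)=\{y\}\cup L(x)$, and $y$ lies in no other set $L(a)$. By the definition of a pendant, every preference in $\mathbb D$ is $(Z,\sigma)$-hybrid. Finally, $\mathbb D|_Z=\mathbb D^-|_Z$ is dictatorial.

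*(c) ⇒ (a).* We use induction on $|A\setminus Z|$. If $Z=A$, then $\mathbb D$ is dictatorial and hence tops-only.

Otherwise, choose $y\notin Z$ that is the parent of no alternative, and put $x=\sigma(y)$. Then $y\in L(a)$ only for $a=y$, so every preference whose peak is not $y$ ranks $x$ above $y$. Now let $R$ have peak $y$, and let $z\notin\{x,y\}$. We show that $R$ ranks some alternative other than $y$ above $z$.

- If $z\in L(y)$, the predecessor of $z$ on this path is ranked above $z$.
- If $z\notin L(y)$ and $z\notin Z$, then $\sigma(z)$ is ranked above $z$.
- If $z\notin L(y)$ and $z\in Z$, then $\rho(y)$ is ranked above $z$.

So $R$ ranks $x$ second, and $y$ is a pendant at $x$. The domain $\mathbb D^-$ is path-connected and satisfies (c) with the same core. It is tops-only by the induction hypothesis, and Lemma 6 shows that $\mathbb D$ is tops-only. ∎

## E Proof of Theorem 4

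**Proof of statement (i).** Suppose $n=\nu(\mathbb D)$ is finite and exceeds $p$. Let $f$ be an $n$-voter strategy-proof rule, and fix a list of $n$ peaks. Two voters have the same peak, say voters 1 and 2. Merging them gives a strategy-proof rule with $n-1\geq 2$ voters, which is tops-only. Let $a$ be its outcome at the given peaks.

Take any profile $P$ with these peaks, and let $c=f(P)$. We have
$$f(P_1,P_1,P_3,\dots,P_n)=f(P_2,P_2,P_3,\dots,P_n)=a.$$
Suppose $c\ne a$. At $P$, voter 1 can obtain $a$ by reporting $P_2$, so $c\,P_1\,a$. At $(P_1,P_1,P_3,\dots,P_n)$, voter 2 can obtain $c$ by reporting $P_2$, so $a\,P_1\,c$. This is a contradiction, so $c=a$.

Thus every $n$-voter strategy-proof rule is tops-only, contrary to the choice of $n$. ∎

**Proof of statement (ii).** Put $k=p-1$. The numbers of peaks, preferences and alternatives follow from Section 3.3. The next two lemmas show that $\nu(\mathbb C_k)=k+1$.

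**Lemma 8.** *The chair rule is a strategy-proof rule with $k+1$ voters, and it is not tops-only.*

*Proof.* For each $j\in\{1,\dots,k-1\}$, the definition of the domain gives two properties.

- **(P1)** $C_{j+1}$ is the only preference that ranks $d_j$ above $c_j$.
- **(P2)** $C_{j+1}$ ranks $w_j$ below all of $w_{j+1},\dots,w_{k-1},u,v$. Every other preference ranks $w_j$ above all of them.

If all peaks equal $c_l$, the outcome is $c_l$. If all voters report $C_{k+1}$, the outcome is $w_1$, or $u$ when $k=1$. So the chair rule is unanimous.

Whenever voter $k$ has any influence, she obtains her favorite of $u$ and $v$. A voter $j\in\{1,\dots,k-1\}$ has influence in only two situations. If the chair's peak is $c_j$, she obtains her favorite of $c_j$ and $d_j$. If the chair reports $C_{k+1}$ and each voter $j'$ with $1\le j'<j$ reports $C_{j'+1}$, her options are $w_j$ and one of $w_{j+1},\dots,w_{k-1},u,v$. By (P2), truthful reporting gives her the better one.

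Consider the chair. If her peak is $c_k$, she obtains it. If her peak is $c_l$ with $l<k$, she obtains one of her top two alternatives, and no report of hers yields the other. Now suppose her preference is
$$C_{k+1}=(w_1\,c_1\cdots w_{k-1}\,c_{k-1}\,u\,v\,c_k\,d_1\cdots d_{k-1}).$$
If the outcome is $w_j$, then by (P1) every deviation yields some $d_l$, or some $c_l$ with $l\ge j$. If the outcome is $u$ or $v$, every deviation yields some $d_l$ or $c_k$. None of these deviations is profitable, so the rule is strategy-proof.

Finally, let $P_0=C_{k+1}$ and $P_j=C_{j+1}$ for $1\le j<k$. The outcome is $u$ if $P_k=C_1$, and $v$ if $P_k=C_1'$. So the rule is not tops-only. ∎

**Lemma 9.** *Every strategy-proof rule $f$ on $\mathbb C_k$ that is not tops-only has at least $k+1$ voters.*

*Proof.* Some voter's switch between $C_1$ and $C_1'$ changes the outcome. By Lemma 1(i), there is a profile $P$ that contains $C_1$ and has $f(P)\in\{u,v\}$. It suffices to show that $P$ also contains $C_{i+1}$ for every $i\in\{1,\dots,k\}$.

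Suppose $C_{i+1}$ is absent. One at a time, switch to $C_i$ all voters whose peak is not $c_i$. Take them in the order of their preferences
$$C_{i+2},\ \dots,\ C_{k+1},\ C_1,\ \dots,\ C_{i-1},$$
treating $C_1'$ together with $C_1$. By unanimity, the final outcome is $c_i$.

The outcome weakly rises under $C_i$ at every step. Since $C_i$ ranks each $d_j$ with $j\ne i$ below both $u$ and $v$, no such $d_j$ is ever selected. Let $J_l$ be the set of alternatives, apart from these $d_j$, that $C_l$ ranks below $c_i$. Omitting $d_i$ when $i=k$, we have
$$J_l=\begin{cases}
\{u,v,d_i\}\cup\{w_j:j>i\}\cup\{c_j:i<j<l\}&\text{if }l\ge i+2,\\[2pt]
\{u,v,d_i\}\cup\{w_1,\dots,w_{k-1}\}\cup\{c_j:j>i\text{ or }j<l\}&\text{if }l\le i-1 .
\end{cases}$$
When $i>1$, the set $J_1$ is the same for $C_1'$ as for $C_1$. These sets increase along the switching order:
$$\{u,v\}\subseteq J_{i+2}\subseteq\dots\subseteq J_{k+1}\subseteq J_1\subseteq\dots\subseteq J_{i-1}.$$

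Suppose the outcome lies in $J_l$ just before a voter with preference $C_l$ switches. The switch weakly lowers the outcome under $C_l$, so the outcome stays in $J_l$. It therefore lies in all later sets of the chain. The outcome starts in $\{u,v\}$, and no $J_l$ contains $c_i$. By induction it never equals $c_i$, which is a contradiction. ∎

Lemmas 8 and 9 give $\nu(\mathbb C_k)=k+1=p$, and Theorem 4 follows. ∎
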